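\documentclass[a4paper,12pt,reqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\begin{center}
{\large\bf A short convergence proof for a system of split variational inequalities in semi-inner product spaces}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract:} We give a short, self-contained proof of the convergence theorem of Kazmi and Furkan for a system of split variational inequalities. Each inequality is tested at one point, which the algorithm supplies. The convergence argument needs no fixed point reformulation, duality mapping, uniform convexity or completeness. We make explicit a sign condition that the original proof uses but the original statement omits, and we show that the statement is false without it.

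\section{Preliminaries}

All scalars are real. In a complex space, take the real part of the semi-inner product.

\begin{definition}[\cite{lumer}]
A \emph{semi-inner product space} is a normed space $E$ with a form $[\cdot,\cdot]$ that is linear in its first argument and satisfies $[u,u]=\|u\|^2$ and $|[u,v]|\le\|u\|\|v\|$. It has \emph{constant of smoothness} $c>0$ if
\begin{equation}\label{smooth}
\|u+v\|^2\le\|u\|^2+2[v,u]+c\|v\|^2,\qquad\forall u,v\in E.
\end{equation}
\end{definition}

Inequality \eqref{smooth} comes from Xu \cite{xu}. It defines the constant of smoothness in \cite[Remark 1.3]{KF}, so it is one of the hypotheses of the theorem to be proved. We do not need $c$ to be minimal.

\begin{definition}[\cite{bruck,reich}]
Let $C\subseteq E$. A mapping $Q:E\to C$ is a \emph{sunny nonexpansive retraction} if it fixes every point of $C$ and, for all $u,v\in E$ and $t\ge0$,
\[
\|Qu-Qv\|\le\|u-v\|,\qquad Q\bigl(Qu+t(u-Qu)\bigr)=Qu.
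\]
\end{definition}

\begin{definition}[\cite{pap}]
A \emph{generalized adjoint} of a bounded linear operator $A:E_1\to E_2$ is a mapping $A^+:E_2\to E_1$, possibly nonlinear, with $[Au,w]=[u,A^+w]$ for all $u\in E_1$, $w\in E_2$. We write $\|A^+\|$ for the least $L\geq0$ such that $\|A^+w\|\le L\|w\|$ for all $w$.
\end{definition}

This constant is at most $\|A\|$, because
\[
\|A^+w\|^2=[AA^+w,w]\le\|A\|\,\|A^+w\|\,\|w\|.
\]

For $j=1,2$, let $E_j$ be a semi-inner product space and let $C_j\subseteq D_j\subseteq E_j$. Let $F,G:D_1\to E_1$ and $f,g:D_2\to E_2$, let $A:E_1\to E_2$ be bounded and linear, and fix $\lambda,\gamma>0$. The system of split variational inequality problems (SSpVIP) of Kazmi and Furkan \cite{KF}, who take $D_j=C_j$, asks for $x,y\in C_1$ such that $Ax,Ay\in C_2$ and
\begin{align}
[\lambda Fy+x-y,\;z-x]&\ge0,\qquad\forall z\in C_1,\label{v1}\\
[\gamma f(Ay)+Ax-Ay,\;z-Ax]&\ge0,\qquad\forall z\in C_2,\label{v2}\\
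[\lambda Gx+y-x,\;z-y]&\ge0,\qquad\forall z\in C_1,\label{v3}\\
[\gamma g(Ax)+Ay-Ax,\;z-Ay]&\ge0,\qquad\forall z\in C_2.\label{v4}
\end{align}

\noindent{\bf A special case.} In Hilbert spaces, the choice $F=G$, $f=g$, $x=y$ gives the split variational inequality problem of Censor, Gibali and Reich \cite{CGR}. Kazmi \cite{kaz1,kaz2} analyzed related problems in Hilbert spaces by contraction estimates.

\medskip
The closest earlier work is the proof of \cite[Theorem 3.1]{KF}, which is the only proof of that theorem known to us. It uses the characterization of sunny nonexpansive retractions by the duality mapping to rewrite the system as four fixed point equations. It then compares these with the four steps of the algorithm and collects the errors in a product Banach space. For contraction arguments that shorten the analysis of other, non-split, schemes, see \cite{saeidi,soori}.

In this paper we estimate the error directly from \eqref{v1}--\eqref{v4}. Inequality \eqref{smooth} controls both the retraction and the forward step, so one lemma, proved from the definitions, replaces the characterization, the reformulation and the four separate estimates. The devices in the lemma are classical. Moving along the ray of a sunny retraction goes back to Bruck \cite{bruck} and Reich \cite{reich}. Adding two variational inequalities and expanding the square of a forward step are found in Lions and Stampacchia \cite{LS}. The contraction factors $k_1,k_2$ below, and the triangle inequality that produces them, are those of \cite{KF}.

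\section{Iterative Algorithm}

The algorithm of \cite{KF} presupposes a sunny nonexpansive retraction $Q_j$ of $E_j$ onto $C_j$ for $j=1,2$, and the generalized adjoint $A^+$. Let $\rho>0$, and let $t_n\in(0,1)$ satisfy $\sum_n t_n=\infty$.

\medskip
\noindent{\bf Iterative Algorithm 2.1} (\cite{KF}). Start from $x_0,y_0\in C_1$ and, for $n\ge0$, put
\begin{equation}\label{steps}
\begin{aligned}
a_n&=Q_1(y_n-\lambda Fy_n),&\qquad a_n'&=Q_2\bigl(Ay_n-\gamma f(Ay_n)\bigr),\\
b_n&=Q_1(x_n-\lambda Gx_n),&\qquad b_n'&=Q_2\bigl(Ax_n-\gamma g(Ax_n)\bigr),
\end{aligned}
\end{equation}
\begin{equation}\label{update}
\begin{aligned}
x_{n+1}&=(1-t_n)x_n+t_n\bigl(a_n+\rho A^+(a_n'-Aa_n)\bigr),\\
y_{n+1}&=(1-t_n)y_n+t_n\bigl(b_n+\rho A^+(b_n'-Ab_n)\bigr).
\end{aligned}
\end{equation}

To say that a sequence is generated by this algorithm means, in particular, that \eqref{steps} is defined: $x_n,y_n\in D_1$ and $Ax_n,Ay_n\in D_2$. This is implicit in \cite{KF} and automatic when $D_j=E_j$. See also Remark \ref{domain}.

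\begin{remark}
In the setting of \cite{KF}, where $E_1$ is a uniformly convex Banach space satisfying \eqref{smooth}, the existence of $A^+$ is no extra assumption \cite{giles,pap}. Indeed, $E_1$ is reflexive, so for each $w\in E_2$ the continuous, convex, coercive function $u\mapsto\|u\|^2-2[Au,w]$ has a minimizer $z$. Comparing its values at $z$ and $z+tu$ by \eqref{smooth} gives
\[
0\le2t\bigl([u,z]-[Au,w]\bigr)+ct^2\|u\|^2,\qquad\forall t\in\mathbb R.
\]
Hence $[Au,w]=[u,z]$ for all $u$, and we may put $A^+w=z$.
\end{remark}

\section{Main Result}

\begin{definition}
Let $D\subseteq E$ and $\alpha,\beta>0$. A mapping $h:D\to E$ is \emph{of type $(\alpha,\beta)$} if it is $\alpha$-strongly monotone and $\beta$-Lipschitz continuous, that is, if for all $u,v\in D$,
\[
[hu-hv,u-v]\ge\alpha\|u-v\|^2,\qquad\|hu-hv\|\le\beta\|u-v\|.
\]
\end{definition}

\begin{lemma}\label{lem}
Let $E$ have constant of smoothness $c$, let $Q$ be a sunny nonexpansive retraction of $E$ onto $C\subseteq D$, and let $h:D\to E$ be of type $(\alpha,\beta)$. Suppose that $s>0$ and $x,y\in C$ satisfy $[s\,hy+x-y,z-x]\ge0$ for all $z\in C$. Then
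\[
\|Q(w-s\,hw)-x\|^2\le(1-2s\alpha+cs^2\beta^2)\|w-y\|^2,\qquad\forall w\in D.
\]
\end{lemma}

\begin{proof}
Put $u=w-s\,hw$, $a=Qu$ and $e=a-x$. For $t>0$, the retraction sends $a+t(u-a)$ to $a$ and fixes $x$, so
\[
\|e\|^2\le\|e+t(u-a)\|^2\le\|e\|^2+2t[u-a,e]+ct^2\|u-a\|^2.
\]
Cancel $\|e\|^2$, divide by $t$ and let $t\downarrow0$ to get $[u-a,e]\ge0$. Adding the hypothesis at $z=a$ gives $\|e\|^2\le[v,e]\le\|v\|\|e\|$, where $v=w-y-s(hw-hy)$. Therefore, by \eqref{smooth} again,
\[
\|e\|^2\le\|v\|^2\le(1-2s\alpha+cs^2\beta^2)\|w-y\|^2.\qedhere
\]
\end{proof}

From now on, let $E_j$ have constant of smoothness $c_j$, and let $F,G,f,g$ be of types $(\alpha_1,\beta_1)$, $(\alpha_2,\beta_2)$, $(\sigma_1,\eta_1)$, $(\sigma_2,\eta_2)$, respectively. Following \cite{KF}, put $m=\rho\|A^+\|\|A\|$ and, for $i=1,2$,
\begin{align*}
\theta_i&=\sqrt{1-2\lambda\alpha_i+c_1\lambda^2\beta_i^2},&
\theta_{i+2}&=\sqrt{1-2\gamma\sigma_i+c_2\gamma^2\eta_i^2},\\
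p_i&=\frac{1-m\theta_{i+2}}{1+m},&
k_i&=\theta_i+m(\theta_i+\theta_{i+2}).
\end{align*}
By Lemma \ref{lem}, a radicand here can be negative only if the corresponding domain is a single point. In that case we read the root as $0$.

\begin{theorem}[{cf.\ \cite[Theorem 3.1]{KF}}]\label{main}
Let $(x,y)$ solve SSpVIP \eqref{v1}--\eqref{v4}. Suppose that, for $i=1,2$, we have $p_i>0$ and
\begin{equation}\label{cond}
\alpha_i>\beta_i\sqrt{c_1(1-p_i^2)},\qquad
\left|\lambda-\frac{\alpha_i}{c_1\beta_i^2}\right|<\frac{\sqrt{\alpha_i^2-c_1\beta_i^2(1-p_i^2)}}{c_1\beta_i^2}.
\end{equation}
Then every sequence $\{(x_n,y_n)\}$ generated by Iterative Algorithm 2.1 converges strongly to $(x,y)$. Moreover, $(a_n,b_n,a_n',b_n')\to(x,y,Ax,Ay)$.
\end{theorem}

Condition \eqref{cond} is condition (3.1) of \cite{KF}. The sign condition $p_i>0$ is discussed in Remark \ref{sign}.

\begin{proof}
Squaring the second inequality in \eqref{cond} gives $\theta_i^2<p_i^2$. Hence $\theta_i<p_i$ for $i=1,2$, which says that $k:=\max\{k_1,k_2\}<1$.

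Lemma \ref{lem}, applied to \eqref{v1} with $w=y_n$ and to \eqref{v2} with $w=Ay_n$, gives
\begin{equation}\label{aux}
\|a_n-x\|\le\theta_1\|y_n-y\|,\qquad\|a_n'-Ax\|\le\theta_3\|A\|\|y_n-y\|.
\end{equation}
Thus $\|a_n'-Aa_n\|\le(\theta_1+\theta_3)\|A\|\|y_n-y\|$, and \eqref{update} yields
\begin{equation}\label{rec}
\|x_{n+1}-x\|\le(1-t_n)\|x_n-x\|+t_nk_1\|y_n-y\|.
\end{equation}
By symmetry, \eqref{rec} also holds with $x$ and $y$ interchanged and $k_2$ in place of $k_1$. So $d_n=\max\{\|x_n-x\|,\|y_n-y\|\}$ satisfies
\[
d_{n+1}\le\bigl(1-(1-k)t_n\bigr)d_n\le d_0\exp\bigl(-(1-k)(t_0+\dots+t_n)\bigr)\longrightarrow0.
\]
The last assertion follows from \eqref{aux} and its symmetric counterpart.
\end{proof}

The two corollaries of \cite{KF}, with the same sign condition, are special cases. For Hilbert spaces, take $c_j=1$, $A^+=A^*$ and $Q_j$ the metric projection. For a single split inequality, take $F=G$, $f=g$, $\lambda=\gamma$, $x=y$ and $x_0=y_0$. The proof also allows one of the factors $k_i$ to exceed $1$.

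\begin{corollary}
Theorem \ref{main} remains true if the assumptions $p_i>0$ and \eqref{cond} are replaced by the weaker assumption $k_1k_2<1$.
\end{corollary}

\begin{proof}
Choose $\omega>k_1$ with $\omega k_2<1$. By \eqref{rec} and its counterpart, the last display of the proof holds with $d_n=\max\{\|x_n-x\|,\omega\|y_n-y\|\}$ and $k=\max\{k_1/\omega,\omega k_2\}<1$.
\end{proof}

\begin{remark}\label{sign}
The condition $p_i>0$ is not printed in \cite[Theorem 3.1]{KF}. The proof there uses $k_1,k_2<1$, and under \eqref{cond} this holds exactly when $p_1,p_2>0$. So Theorem \ref{main} covers every case to which that proof applies.

Without the sign condition the statement is false. Let $E_j=C_j=\mathbb R$, and let $A,F,G,f,g$ be the identity, with all the constants $c_j,\alpha_i,\beta_i,\sigma_i,\eta_i$ equal to $1$. Take $\lambda=1$, $\gamma=\frac12$ and $\rho=4$. Then $m=4$, $\theta_3=\theta_4=\frac12$ and $p_i=-\frac15$. Condition \eqref{cond} holds, since it reads $1>\sqrt{24/25}$ and $0<\frac15$. The only solution is $(0,0)$, but from $x_0=y_0=1$ the algorithm gives $x_{n+1}=y_{n+1}=(1+t_n)x_n\to\infty$.
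\end{remark}

\begin{remark}\label{domain}
The update \eqref{update} need not stay in $C_1$, so for $D_j=C_j$ the algorithm can become undefined. To prevent this, replace the arguments $x_n,y_n,Ax_n,Ay_n$ in \eqref{steps} by $Q_1x_n,Q_1y_n,Q_2Ax_n,Q_2Ay_n$. The resulting algorithm is always defined, and it agrees with the original as long as the original is defined. Theorem \ref{main} holds for it with the same proof, because $\|Qw-y\|\le\|w-y\|$ for $y\in C$, and so \eqref{aux} is unchanged.
\end{remark}

\begin{thebibliography}{99}

\bibitem{bruck} R. E. Bruck, Nonexpansive projections on subsets of Banach spaces, Pacific J. Math. 47 (1973) 341--355.

\bibitem{CGR} Y. Censor, A. Gibali and S. Reich, Algorithms for the split variational inequality problem, Numer. Algorithms 59 (2012) 301--323.

\bibitem{giles} J. R. Giles, Classes of semi-inner-product spaces, Trans. Amer. Math. Soc. 129 (1967) 436--446.

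\bibitem{kaz1} K. R. Kazmi, Split general quasi-variational inequality problem, Georgian Math. J. 22 (2015) 385--392; arXiv:1308.2750.

\bibitem{kaz2} K. R. Kazmi, System of split variational inequality problems, arXiv:1408.3702 (2014).

\bibitem{KF} K. R. Kazmi and M. Furkan, System of split variational inequality problems in semi-inner product spaces, arXiv:1701.05304 (2017).

\bibitem{LS} J.-L. Lions and G. Stampacchia, Variational inequalities, Comm. Pure Appl. Math. 20 (1967) 493--519.

\bibitem{lumer} G. Lumer, Semi-inner-product spaces, Trans. Amer. Math. Soc. 100 (1961) 29--43.

\bibitem{pap} E. Pap and R. Pavlovi\'c, Adjoint theorem on semi-inner product spaces of type (p), Univ. u Novom Sadu Zb. Rad. Prirod.-Mat. Fak. Ser. Mat. 25(1) (1995) 39--46.

\bibitem{reich} S. Reich, Asymptotic behavior of contractions in Banach spaces, J. Math. Anal. Appl. 44 (1973) 57--70.

\bibitem{saeidi} S. Saeidi, Comments on relaxed $(\gamma,r)$-cocoercive mappings, arXiv:0909.4291 (2009).

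\bibitem{soori} E. Soori, D. O'Regan and R. P. Agarwal, A simple proof for Imnang's algorithms, arXiv:1907.08648 (2019).

\bibitem{xu} H. K. Xu, Inequalities in Banach spaces with applications, Nonlinear Anal. 16 (1991) 1127--1138.

\end{thebibliography}

\end{document}
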